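# Contrast-Free Randomised Sketching for Multi-Query Finite Element Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider streams of finite element systems that share a mesh and differ in their coefficient, and ask how much of each coefficient must be read to retain the accuracy of a reduced model. Leverage-score sketches of the projected system converge at the Monte Carlo rate, and their budget grows with the contrast. We remove both limitations. Given a subspace of dimension $s$ for the solution and one of dimension $r$ for its flux, our sampler reads $O(k\log k)$ elements in expectation, where $k=s+r$, and its error is at most a constant times the projection error. This holds for every positive definite coefficient. Neither the budget nor the constants depend on the contrast, the anisotropy, the regularity or the mesh. The bounds cover linear outputs and, after an element-local correction, the energy norm. The budget is optimal up to the logarithm, and adaptivity is necessary to reach it: for outputs, the optimal budget of a parameter-oblivious sampler is exactly $sr$.

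## 1. Introduction

Calibration, uncertainty quantification and digital twins require one Finite Element Method (FEM) model to be solved for a long stream of coefficient fields. Projecting onto a subspace of dimension $s$ makes each system small, but its assembly still visits every element. Unless the coefficient has a short affine expansion, assembly then dominates the cost. It is therefore important to know how many elements have to be visited.

The randomised approach of [1, 2] samples the projected stiffness matrix with leverage scores that are oblivious to the coefficient. It meets two obstacles. Its error decays as the inverse square root of the sample size, however accurate the subspace is. Its budget also carries a leverage mismatch factor that can be as large as the contrast, and the control variates introduced in [1] to offset this factor lose their effect on sharply varying fields.

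Other approaches restrict the coefficient. Empirical interpolation [3] and the online stage of sketched Galerkin methods [4] use an affine expansion. Empirical quadrature [5, 6, 7] fits its weights to training snapshots. SubApSnap [8] is provably quasi-optimal in the residual, provided the matrix stays close to one at a snapshot. Contrast-robust reduced spaces are known for piecewise constant coefficients on a fixed partition [9]. We know of no sampling guarantee that is independent of the contrast for general coefficients.

Indeed, no small sample can approximate the projected stiffness matrix at arbitrary contrast, since one unread element may dominate it. We show that the solution can be recovered all the same. With a flux space of dimension $r$ and $k=s+r$, our contributions are:

- an adaptive sampler that reads $O(k\log k)$ elements and attains the projection error up to a constant, for every positive definite coefficient (Theorem 5.2),
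- a parameter-oblivious sampler that reads at most $sr$ elements and has the same guarantee for outputs (Theorem 4.4), and
- lower bounds of $\Omega(k)$ for all samplers and exactly $sr$ for oblivious ones (Theorem 6.1).

Our estimator minimises a sampled constitutive relation error [10, 11], a functional whose unsampled form is familiar in least-squares reduced basis methods [12, 13]. Its cross term does not depend on the coefficient, and we show that this term is all a sample has to reproduce. The main new tool is a method for doing so relative to matrices that are unknown until they are read (Theorem 4.6).

The paper is organised as follows. Sections 2 and 3 define the problem and the projection error. Section 4 introduces the estimator and the samplers, section 5 contains the main error bounds, and section 6 shows that the budgets are optimal or nearly so. The longer proofs are in the appendices.

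### 1.1. Notation

Vectors in $\mathbb R^{dN}$ are split into $N$ blocks $x_i\in\mathbb R^d$, and matrices with $dN$ rows are split likewise. For weights $\omega\in\mathbb R_+^N$ and a block-diagonal $T\succeq0$ we write
$$\langle x,y\rangle_\omega=\sum_i\omega_i\,x_i^\top y_i,\qquad \|x\|_{T,\omega}^2=\sum_i\omega_i\,x_i^\top T_ix_i ,$$
and we omit $\omega$ when all weights equal one. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For a symmetric matrix $X$, the matrices $|X|$ and $\min(X,t)$ are obtained by applying these functions to its eigenvalues. The relation $\pm A\preceq M$ stands for both inequalities.

## 2. Finite element method preliminaries

Consider $-\nabla\cdot p\nabla u=f$ with Dirichlet data $u^\partial$ and a symmetric positive definite tensor field $p$. Linear elements on $N$ simplices give the system
$$D^\top P\,(Du+g^\partial)=f,\qquad P=\operatorname{diag}(P_1,\dots,P_N). \tag{1}$$
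Here $D\in\mathbb R^{dN\times n}$ holds the elementwise gradients scaled by the square roots of the volumes, $g^\partial$ is the contribution of the boundary data, and $P_i$ is the $d\times d$ coefficient on element $i$. We denote the solution by $u^\star$, its gradient by $g^\star=Du^\star+g^\partial$, and its flux by $\sigma^\star=Pg^\star$.

We use only that $D$ has full column rank and that $P\succ0$. The results thus extend to other boundary conditions, to linear elasticity, and to higher-order elements with positive quadrature weights. The diagonal setting of [1] is the case $d=1$.

**Definition 2.1.** A *sampler* may preprocess everything except $P$. It then approximates the solution of (1) after *reading* some of the blocks $P_i$. It is *oblivious* if the set of blocks read is drawn independently of $P$, and *adaptive* otherwise.

Expectations refer to the sampler's randomness, with $P$ fixed.

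## 3. Subspace projection

Fix $\Phi\in\mathbb R^{n\times s}$ of full column rank, and let $U$ be a basis matrix of the gradient space $\mathcal G=\operatorname{range}(D\Phi)$. The Galerkin solution $u_\Phi$ has the gradient $g_\Phi\in g^\partial+\mathcal G$ determined by $(D\Phi)^\top Pg_\Phi=\Phi^\top f$.

We also fix a flux space $\mathcal F\subseteq\mathbb R^{dN}$ of dimension $r$, with basis matrix $W$, and assume that
$$\mathcal F_f=\{\sigma\in\mathcal F:(D\Phi)^\top\sigma=\Phi^\top f\}$$
is not empty. Our benchmark is the *projection error*
$$\mathcal E(P)=\min_{\sigma\in\mathcal F_f}\|\sigma-Pg_\Phi\|_{P^{-1}},$$
whose minimiser we call $\sigma_\Phi$. The following identities, due to Prager and Synge [10], explain the name.

**Lemma 3.1.** *For $g\in g^\partial+\mathcal G$ and $\sigma\in\mathcal F_f$,*
$$\|\sigma-Pg\|_{P^{-1}}^2=\|\sigma-Pg_\Phi\|_{P^{-1}}^2+\|g-g_\Phi\|_P^2. \tag{2}$$
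*If moreover $D^\top\sigma=f$, then*
$$\|\sigma-Pg_\Phi\|_{P^{-1}}^2=\|\sigma-\sigma^\star\|_{P^{-1}}^2+\|g_\Phi-g^\star\|_P^2. \tag{3}$$

*Proof.* The cross terms vanish, because $\sigma-Pg_\Phi\perp\mathcal G$ in (2) and $\sigma-\sigma^\star\perp\operatorname{range}(D)$ in (3). ∎

By (3), $\mathcal E(P)^2$ is at most the sum of the squared best approximation errors of the gradient and of the flux, the latter taken over the equilibrated members of $\mathcal F$.

**Remark 3.2.** The snapshots used to build $\Phi$ supply equilibrated fluxes at no extra cost. Alternatively, let $\mathbb L$ be a $\mu$-dimensional space of control variate coefficients as in [1], and let $\mathcal F$ be the span of $T(g^\partial+\mathcal G)$ over $T\in\mathbb L$. Then $r\le\mu(s+1)$. By (2), $\mathcal E(P)\le\|(T-P)g_\Phi(T)\|_{P^{-1}}$ for every positive definite $T\in\mathbb L$, where $g_\Phi(T)$ is the Galerkin gradient for $T$.

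## 4. Randomised sketching

Given weights $\omega\ge0$, our estimator is any solution of the least-squares problem
$$(\hat g,\hat\sigma)\in\arg\min\bigl\{\|\sigma-Pg\|_{P^{-1},\omega}:\ g\in g^\partial+\mathcal G,\ \sigma\in\mathcal F_f\bigr\}. \tag{4}$$
We write $\hat g=D\hat u+g^\partial$. Only the blocks with $\omega_i>0$ enter (4). The squared objective consists of a sketch in $P$, a sketch in $P^{-1}$, and the cross term $-2\langle\sigma,g\rangle_\omega$, which is free of $P$.

**Definition 4.1.** The weights $\omega$ are *$\epsilon$-balanced* for $P$ if
$$|\langle\tau,h\rangle_\omega-\langle\tau,h\rangle|\le\epsilon\,\|\tau\|_{P^{-1},\omega}\|h\|_{P,\omega}\qquad\text{for all }\tau\in\mathcal F,\ h\in\mathcal G.$$

The norms on the right are the sampled ones. They are not required to resemble the true norms.

**Lemma 4.2.** *Let $\omega$ be $\epsilon$-balanced with $0\le\epsilon<1$. Put $h=\hat g-g_\Phi$, $w=\hat\sigma-\sigma_\Phi$ and $\rho=\|\sigma_\Phi-Pg_\Phi\|_{P^{-1},\omega}$. Then*
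$$\|h\|_{P,\omega}^2+\|w\|_{P^{-1},\omega}^2\le\frac{\rho^2}{1-\epsilon}. \tag{5}$$
*Moreover, for every $\tau\in\mathcal F$ and every block-diagonal $T$ with $0\preceq T\preceq P$ and $T\mathcal G\subseteq\mathcal F$,*
$$|\langle\tau,h\rangle|\le\sqrt{\frac{1+\epsilon}{1-\epsilon}}\;\|\tau\|_{P^{-1},\omega}\,\rho,\qquad \|h\|_T^2\le\frac{\rho^2}{1-\epsilon}. \tag{6}$$

*Proof.* The normal equations of (4) give $\|w-Ph\|_{P^{-1},\omega}\le\rho$. Both fluxes lie in $\mathcal F_f$, so $\langle w,h\rangle=0$. With $a=\|h\|_{P,\omega}$ and $b=\|w\|_{P^{-1},\omega}$, balance yields
$$\rho^2\ge a^2+b^2-2\langle w,h\rangle_\omega\ge a^2+b^2-2\epsilon ab .$$
This implies (5), and also $a^2\le\rho^2/(1-\epsilon^2)$.

Balance and the Cauchy–Schwarz inequality give $|\langle\tau,h\rangle|\le(1+\epsilon)\|\tau\|_{P^{-1},\omega}\,a$, which proves the first part of (6). Now take $\tau=Th$. Since $TP^{-1}T\preceq T\preceq P$, we obtain $\|h\|_T^2\le(1+\epsilon)a^2$, which proves the second. ∎

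If $\mathbb E\omega_i\le\alpha$ for all $i$, then
$$\mathbb E\rho^2\le\alpha\,\mathcal E(P)^2,\qquad \mathbb E\|\tau\|^2_{P^{-1},\omega}\le\alpha\|\tau\|_{P^{-1}}^2. \tag{7}$$
It therefore suffices to find sparse random weights that are always balanced and have bounded mean.

### 4.1. Oblivious sampling

Let $C_i=U_i^\top W_i\in\mathbb R^{s\times r}$. Weights with $\sum_i\omega_iC_i=\sum_iC_i$ are $0$-balanced for every $P$. They can be found by a randomised Carathéodory reduction, as in the cube method [14]. See [15] for recent results on random positive rules.

**Lemma 4.3.** *For every $\nu\in\mathbb R_+^N$ there is a random $\omega\ge0$ with at most $sr$ non-zero entries such that $\sum_i\omega_iC_i=\sum_i\nu_iC_i$ and $\mathbb E\omega\le\nu$.*

*Proof.* Start from $\omega=\nu$. While its support has more than $sr$ elements, choose $z\ne0$ supported there with $\sum_i z_iC_i=0$.

If the non-zero entries of $z$ share one sign, decrease $\omega$ along $z$ until an entry vanishes. Otherwise the line $\omega+\mathbb Rz$ meets the non-negative orthant in a bounded segment, and we move to one of its endpoints, with probabilities that preserve the mean. Each step shrinks the support and does not increase the mean. ∎

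Taking $\nu=\mathbf 1$ in Lemma 4.3 and applying (6) and (7) with $\epsilon=0$ and $\alpha=1$ gives our first result.

**Theorem 4.4.** *There is an oblivious sampler that reads at most $sr$ blocks and satisfies, for every $P\succ0$ and all $\tau$ and $T$ as in Lemma 4.2,*
$$\mathbb E|\langle\tau,\hat g-g_\Phi\rangle|\le\|\tau\|_{P^{-1}}\mathcal E(P),\qquad \mathbb E\|\hat g-g_\Phi\|_T^2\le\mathcal E(P)^2 .$$

Rules that integrate products of stress and strain modes are used in empirical cubature [6, 16]. Drawing such a rule at random is what makes the bound valid for every coefficient. For the energy norm we need a slightly larger rule, which we call the *pool*. Fix a set $S_0$ of at most $k$ blocks on which both $U$ and $W$ have full column rank.

**Lemma 4.5.** *There is a random $\omega^0\ge0$, independent of $P$ and positive on $S_0$, with $O(sr\log k)$ non-zero entries and $\mathbb E\omega^0_i\le3$, such that for all $\tau\in\mathcal F$ and $h\in\mathcal G$*
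$$\langle\tau,h\rangle_{\omega^0}=\langle\tau,h\rangle,\qquad \sum_{i=1}^N|\tau_i^\top h_i|\le4\sum_{i=1}^N\omega_i^0|\tau_i^\top h_i| .$$

*Proof.* See Appendix A.

### 4.2. Adaptive sampling

To pass from about $sr$ blocks to about $s+r$, we solve an abstract problem. Symmetric $k\times k$ matrices $A_1,\dots,A_m$ are known. Each has a hidden majorant $M_i\succeq\pm A_i$, which is revealed only when it is read. We are also given a set $S_0$ of at most $k$ indices with $\sum_{i\in S_0}M_i\succ0$.

> **Algorithm 1: Sampling with hidden majorants.** Given $0<\epsilon\le1$, put $\gamma=\epsilon/8$ and $K=4m^2$.
>
> 1. Read $M_i$ for $i\in S_0$ and set $S=S_0$. Throughout, $H=\sum_{i\in S}M_i$.
> 2. While $R=\{i\notin S:\|H^{-1/2}A_iH^{-1/2}\|>1\}$ is not empty, read a uniformly random subset of $R$ of size $\min\{4k,|R|\}$ and add it to $S$.
> 3. Set $\omega_i=1$ for $i\in S$. Change coordinates by congruence so that $H=I$. Write $\bar M_i=\min(M_i,K+1)+I/K$, and set $B=\frac\epsilon2I$.
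> 4. For each $i\notin S$ in turn:
>    - Put $X=B^{-1/2}A_iB^{-1/2}$ and $\eta_i=\min\{1,\max\{\|X\|_*/\gamma,\,1/m\}\}$.
>    - With probability $\eta_i$, read $M_i$ and set $\omega_i=1/\eta_i$. Otherwise set $\omega_i=0$.
>    - Put $L_i=B^{1/2}|X|B^{1/2}$ if $\eta_i<1$, and $L_i=\bar M_i$ if $\eta_i=1$.
>    - Update $B\leftarrow B+(\omega_i-1)A_i+\epsilon\,\omega_i\bar M_i-\frac\epsilon4L_i$.

**Theorem 4.6.** *Algorithm 1 reads $O(\epsilon^{-2}k\log 2m)$ majorants in expectation, whatever their values. Its weights vanish on the unread indices and satisfy $\mathbb E\omega_i=1$. With probability one, for all $z\in\mathbb R^k$,*
$$\frac\epsilon4\sum_i|z^\top A_iz|\le\sum_i(\omega_i-1)\,z^\top A_iz+\epsilon\sum_i\omega_i\,z^\top M_iz. \tag{8}$$

*Proof.* See Appendix B.

Step 2 adapts the uniform sampling arguments of [17, 18]. Step 4 is modelled on the barrier method [19] and on online row sampling [20]. Those two methods inspect a row in order to compute its probability, and the budget in [20] grows with the logarithm of a condition number.

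Here the score $\|X\|_*$ is computed without reading $M_i$. It *underestimates* the leverage score $\operatorname{Tr}(B^{-1}\bar M_i)$, which would be fatal for a spectral approximation. In our setting it is large enough to keep $B$ positive definite, and small enough that reads are paid for by growth of $\log\det B$. For $A_i=vw^\top+wv^\top$ the score equals $2\sqrt{(v^\top B^{-1}v)(w^\top B^{-1}w)}$. This is a geometric mean of a gradient score and a flux score, in which the factors $p_i$ and $1/p_i$ have cancelled.

## 5. Error analysis

We now combine the pool with the adaptive sampler.

> **Algorithm 2: Contrast-free sketched solver.**
>
> 1. *Offline.* Draw the pool $\omega^0$ of Lemma 4.5. Store its blocks of $U$, $W$ and $g^\partial$, together with the $s$ linear equations that define $\mathcal F_f$.
> 2. Run Algorithm 1 on the support of $\omega^0$, with $\epsilon=\frac12$ and
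> $$A_i=\omega_i^0\begin{pmatrix}0&C_i\\C_i^\top&0\end{pmatrix},\qquad M_i=\omega^0_i\begin{pmatrix}U_i^\top P_iU_i&0\\0&W_i^\top P_i^{-1}W_i\end{pmatrix}.$$
> Call the resulting weights $\omega^1$.
> 3. Solve (4) with $\omega_i=\omega^0_i\omega^1_i$.

The condition $\pm A_i\preceq M_i$ is the inequality $2|\tau_i^\top h_i|\le h_i^\top P_ih_i+\tau_i^\top P_i^{-1}\tau_i$. Before stating the main result we need a change of density lemma in the style of Maurey [21].

**Lemma 5.1.** *Let $Y,Z\succ0$ satisfy $\sum_{i=1}^N|x^\top C_iy|\le\Lambda\,(x^\top Yx)^{1/2}(y^\top Zy)^{1/2}$ for all $x,y$, where $\Lambda>0$. Then there is a block-diagonal $Q\succ0$ with*
$$U^\top QU\preceq2\sqrt d\,\Lambda\,Y,\qquad W^\top Q^{-1}W\preceq2\sqrt d\,\Lambda\,Z.$$

*Proof.* See Appendix C.

**Theorem 5.2.** *For every $P\succ0$, Algorithm 2 reads $O(k\log k)$ blocks in expectation. Its online work is polynomial in $k$ and $d$ and independent of $N$, counting a $k\times k$ eigendecomposition as $O(k^3)$ operations. Its output has the following properties.*

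**(a)** *For every $\tau\in\mathcal F$,*
$$\mathbb E|\langle\tau,\hat g-g_\Phi\rangle|\le6\,\|\tau\|_{P^{-1}}\,\mathcal E(P).$$

**(b)** *For every block-diagonal $T$ with $0\preceq T\preceq P$ and $T\mathcal G\subseteq\mathcal F$,*
$$\mathbb E\|\hat g-g_\Phi\|_T^2\le6\,\mathcal E(P)^2 .$$

**(c)** *The blocks read determine a block-diagonal $Q\succ0$ such that the field $\tilde g_i=(P_i+Q_i)^{-1}(Q_i\hat g_i+\hat\sigma_i)$ satisfies*
$$\mathbb E\|\tilde g-g_\Phi\|_P^2\le200\sqrt d\;\mathcal E(P)^2 .$$

*Proof.* See Appendix D.

Part (a) covers any output $\ell^\top u$ with $\ell=D^\top\tau$, at the price of one dimension of $\mathcal F$. If $\mathcal G\subseteq\mathcal F$, part (b) with $T=\lambda_{\min}(P)I$ bounds the error in the $H^1$ seminorm, with no dependence on $\lambda_{\max}(P)$.

Part (c) recovers the gradient in the true energy norm, and hence the flux $P\tilde g$ in the complementary one. Evaluating either on element $i$ needs just one further read, that of $P_i$. The formula for $\tilde g$ has the form of the local stage of the LATIN method [22], and $\tilde g$ need not be a discrete gradient.

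**Corollary 5.3.** *Let $g^\partial=0$. Suppose that some $\sigma\in\mathcal F$ with $D^\top\sigma=f$ satisfies*
$$\|g^\star-g_\Phi\|_P^2+\|\sigma^\star-\sigma\|_{P^{-1}}^2\le\delta^2\|g^\star\|_P^2,\qquad 0\le\delta\le1 .$$
*Then*
$$\mathbb E|f^\top\hat u-f^\top u^\star|\le10\,\delta\,f^\top u^\star,\qquad \mathbb E\|\tilde g-g^\star\|_P\le16\,d^{1/4}\delta\,\|g^\star\|_P .$$

*Proof.* Put $J=f^\top u^\star=\|g^\star\|_P^2$. By (3), $\mathcal E(P)\le\delta\sqrt J$. Orthogonality gives
$$\|\sigma\|^2_{P^{-1}}=J+\|\sigma-\sigma^\star\|^2_{P^{-1}}\le2J,\qquad J-f^\top u_\Phi=\|g^\star-g_\Phi\|_P^2\le\delta^2J.$$
Since $f^\top(\hat u-u_\Phi)=\langle\sigma,\hat g-g_\Phi\rangle$, the first bound follows from (a). The second follows from (c) and the triangle inequality. ∎

The sketch thus inherits the convergence rate of the reduced spaces. If a family of coefficients admits spaces with $\delta\le e^{-ck^b}$, then $q$ reads give relative error $O(\exp(-c'(q/\log q)^b))$, in place of the Monte Carlo rate $q^{-1/2}$. If $\mathcal E(P)=0$, the field $\tilde g$ equals $g_\Phi$ with probability one.

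**Remark 5.4.** Two steps serve part (c) only, and we claim no efficiency for them. The first is a conditioning step in the construction of the pool. The second is the computation of $Q$, a convex feasibility problem that involves all blocks of $U$ and $W$ but no further reads. If (c) is not wanted, one may keep unit weights on $S_0$ and apply Lemma 4.3 to the other blocks. This pool has at most $sr+k$ blocks and is found by elementary linear algebra. With it, (a) and (b) hold with the constant $2$.

## 6. Lower bounds

We first show that the budgets of Theorems 4.4 and 5.2 cannot be materially reduced.

**Theorem 6.1.** *For all $s,r\ge1$ there is a planar problem, with linear elements on a uniform mesh and spaces of dimensions $s$ and $r$, that has the following property. Suppose a sampler satisfies (a) for all isotropic coefficients, with any constant $C$ in place of $6$. Then:*

1. *if it is oblivious, it reads at least $sr$ blocks in expectation;*
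2. *in any case, there is a coefficient on which it reads at least $k/32$ blocks in expectation.*

*If (a) is required only up to contrast $2^{14}(C+1)^4k^2$, then the second claim still holds, and the first holds with $sr/2$.*

*Proof.* See Appendix E.

For $s=r$, parameter-oblivious sampling therefore costs quadratically more than adaptive sampling, up to a logarithm. This remains true whatever control variates or post-processing are used. For $s=1$ the Galerkin solution of the hard instances is exact, which shows that the flux dimension must enter the budget.

The form of the error bounds is also forced. The next result shows that the constant in (b) cannot be made small by oversampling, and that (c) fails without the local correction.

**Proposition 6.2.** *For even $N$ there is a problem with $d=s=r=1$ and $\mathcal F=\mathcal G$ that has the following property. For every $\kappa\ge N+1$ and every sampler that reads at most $N/4$ blocks in expectation, some coefficient $I\preceq P\preceq\kappa I$ satisfies*
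$$\mathcal E(P)^2\le2N,\qquad\mathbb E\|\hat g-g_\Phi\|^2\ge N/16,\qquad\mathbb E\|\hat g-g_\Phi\|_P^2\ge\kappa/16 .$$

*Proof.* Take $D=\mathbf 1\in\mathbb R^N$, $\Phi=1$, $f=0$ and $g^\partial=-e$, where $e_i=(-1)^i$. Let $P$ be the identity except that $P_j=\kappa$. Then $u^\star=e_j(\kappa-1)/(N-1+\kappa)$, so $e_ju^\star\ge\frac12$. Since $\mathcal F_f=\{0\}$,
$$\mathcal E(P)^2=\min_u\|u\mathbf 1-e\|_P^2\le\|e_j\mathbf 1-e\|_P^2=2N.$$

Run the sampler on the identity, and draw $j$ uniformly. With probability at least $\frac14$, block $j$ is unread and $e_j\hat u\le0$. On that event the run on $P$ is the same, so $|\hat u-u^\star|\ge\frac12$. Hence for some fixed $j$ this error occurs with probability at least $\frac14$, which gives both bounds. ∎

## 7. Conclusions

Whenever the gradient and the flux admit accurate reduced spaces, the solution can be computed to the same order of accuracy from a number of coefficient values that is almost linear in their dimension. High contrast does not affect this budget, provided the sampler may react to the values it has read. Without that freedom, the optimal budget for outputs is the product of the two dimensions.

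It remains open whether the factor $\log k$ is necessary. Our bounds also do not certify that $\mathcal E(P)$ is small for a given query. We have not optimised the constants or carried out numerical experiments.

## Appendix A. Proof of Lemma 4.5

We use the following result on sampling by $\ell_1$ Lewis weights [23]. For every subspace $V\subseteq\mathbb R^N$ of dimension at most $q$, there is a random $\zeta\ge0$ with $O(q\log2q)$ non-zero entries and $\mathbb E\zeta_i\le1$ such that, with probability at least $\frac12$,
$$\tfrac12\|v\|_1\le\sum_i\zeta_i|v_i|\le\tfrac32\|v\|_1\qquad\text{for all }v\in V. \tag{9}$$

Apply it to $V=\{(\operatorname{Tr}(L^\top C_i))_{i\le N}:L\in\mathbb R^{s\times r}\}$. This space has dimension at most $sr$ and contains every vector $(\tau_i^\top h_i)_{i\le N}$. Condition on (9), so that $\mathbb E\zeta_i\le2$.

The functional $v\mapsto\sum_i\zeta_iv_i$ has norm at most $\frac32$ on $V\subseteq\ell_1^N$. By the Hahn–Banach theorem there is $t\in[-\frac32,\frac32]^N$ with $\sum_i\zeta_iC_i=\sum_it_iC_i$. Put $\nu=\mathbf 1-t/2\in[\frac14,\frac74]^N$. Keep the entries of $\nu$ on $S_0$, apply Lemma 4.3 to the others, and call the result $\omega'$.

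Set $\omega^0=\zeta/2+\omega'$. It is positive on $S_0$, has $O(sr\log k)$ non-zero entries, and satisfies $\mathbb E\omega_i^0\le1+\frac74$. Moreover,
$$\sum_i\omega_i^0C_i=\sum_i(t_i/2+\nu_i)C_i=\sum_iC_i .$$
The last claim follows from (9) and $\omega^0\ge\zeta/2$. ∎

## Appendix B. Proof of Theorem 4.6

**Cost of step 2.** An index $i\notin S$ lies outside $R$ exactly when $\pm A_i\preceq H$. Since $H$ grows, $R$ only shrinks. Consider one round, and let $H'$ and $R'$ be the values after it. If $|R|\le4k$, then $R'$ is empty.

Otherwise let $J$ be the subset read, and draw $j$ uniformly from $R\setminus J$. Given $J\cup\{j\}$, the index $j$ is uniform in this set, while $H'+M_j=H+\sum_{i\in J\cup\{j\}}M_i$ is fixed. Hence
$$\mathbb E\operatorname{Tr}\bigl((H'+M_j)^{-1}M_j\bigr)\le\frac{k}{4k+1}.$$
If $j\in R'$, then $M_j\not\preceq H'$. In that case $H'^{-1/2}M_jH'^{-1/2}$ has an eigenvalue $\lambda>1$, and the trace is at least $\lambda/(1+\lambda)>\frac12$. Markov's inequality gives $\mathbb P(j\in R')\le\frac12$, so $\mathbb E|R'|\le|R|/2$.

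More than $t$ rounds thus occur with probability at most $m2^{-t}$. Steps 1 and 2 make at most $k+4k(\log_2m+3)$ reads in expectation.

From now on we condition on these steps and use the coordinates in which $H=I$. These coordinates do not affect (8). In them, $\|A_i\|\le1$ for all $i\notin S$.

**Clipping.** For $i\notin S$ we claim that
$$\pm A_i\preceq\bar M_i,\qquad\bar M_i\preceq M_i+I/K,\qquad\bar M_i\preceq(K+2)I. \tag{10}$$
The last two relations are immediate. For the first, split $z=z_1+z_2$ orthogonally, with $z_1$ in the span of the eigenvectors of $M_i$ whose eigenvalues are at most $K+1$. Then
$$\begin{aligned}|z^\top A_iz|&\le z_1^\top M_iz_1+2\|z_1\|\|z_2\|+\|z_2\|^2\\&\le z_1^\top M_iz_1+\|z_1\|^2/K+(K+1)\|z_2\|^2\le z^\top\bar M_iz .\end{aligned}$$

**One iteration of step 4.** Condition on the past and suppose that $B\succ0$. Put $\varrho=\|X\|_*$ and $G=B^{-1/2}\bar M_iB^{-1/2}$. By (10), $\pm X\preceq G$. Evaluating this in an eigenbasis of $X$ gives $\operatorname{Tr}G\ge\varrho$.

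We show that $B$ stays positive definite, and that the increment $\Delta_i$ of $\log\det B$ satisfies
$$\mathbb E\Delta_i\ge\gamma^2\min\{1,\varrho/\gamma\}\ge\gamma^2(\eta_i-1/m). \tag{11}$$
We use that $\det(I+F)\ge1+\operatorname{Tr}F$ for $F\succeq0$, and that $\log(1+t)\ge t-t^2$ for $t\ge-\frac12$. In particular, $\log(1+t)\ge\frac34t$ on $[0,\frac14]$.

If $\eta_i=1$, the update adds $\frac34\epsilon\bar M_i\succeq0$ to $B$. Then
$$\Delta_i\ge\log(1+6\gamma\varrho)\ge\log\bigl(1+6\gamma^2\min\{1,\varrho/\gamma\}\bigr),$$
and (11) follows because $6\gamma^2\le\frac14$.

If $\eta_i<1$, then $\varrho\le\gamma\eta_i$. The new matrix is $B^{1/2}(I+\Xi+\epsilon\omega_iG)B^{1/2}$, where
$$\Xi=(\omega_i-1)X-\tfrac\epsilon4|X|.$$
As $|\omega_i-1|\le1/\eta_i$, we have $\|\Xi\|\le\frac54\gamma\le\frac12$. The new matrix is therefore positive definite, and $(I+\Xi)^{-1}\succeq\frac23I$. Factoring out $\det(I+\Xi)$ gives
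$$\Delta_i\ge\operatorname{Tr}\Xi-\|\Xi\|_F^2+\log\bigl(1+\tfrac23\epsilon\,\omega_i\varrho\bigr).$$
Since $\mathbb E\omega_i=1$ and $\mathbb E(\omega_i-1)^2=1/\eta_i-1$, the three terms satisfy
$$\mathbb E\operatorname{Tr}\Xi=-\tfrac\epsilon4\varrho,$$
$$\mathbb E\|\Xi\|_F^2=\Bigl(\frac1{\eta_i}-1+\frac{\epsilon^2}{16}\Bigr)\|X\|_F^2\le\frac{\varrho^2}{\eta_i}\le\tfrac\epsilon8\varrho,$$
$$\mathbb E\log\bigl(1+\tfrac23\epsilon\,\omega_i\varrho\bigr)=\eta_i\log\Bigl(1+\frac{2\epsilon\varrho}{3\eta_i}\Bigr)\ge\tfrac\epsilon2\varrho .$$
Hence $\mathbb E\Delta_i\ge\frac\epsilon8\varrho=\gamma\varrho$, which proves (11).

**Cost of step 4.** Let $B_{\rm end}$ be the final matrix. Every weight has conditional mean one and $L_i\succeq0$, so (10) gives
$$\mathbb EB_{\rm end}\preceq\tfrac\epsilon2\bigl(1+2m(K+2)\bigr)I\preceq\tfrac\epsilon2\cdot13m^3I .$$
By concavity of $\log\det$, we get $\sum_i\mathbb E\Delta_i\le k\log(13m^3)$. Summing (11), the expected number of reads in step 4 is
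$$\sum_{i\notin S}\mathbb E\eta_i\le1+64\,\epsilon^{-2}k\log(13m^3).$$

**The inequality (8).** Since $\omega_i\le m$, we have $\sum_{i\notin S}\omega_i/K\le\frac14$. By (10),
$$0\prec B_{\rm end}\preceq\tfrac{3\epsilon}4I+\sum_{i\notin S}\Bigl((\omega_i-1)A_i+\epsilon\,\omega_iM_i-\tfrac\epsilon4L_i\Bigr).$$
For $i\in S$ put $L_i=M_i$. As $\omega_i=1$ on $S$ and $\sum_{i\in S}M_i=I$, the term $\frac{3\epsilon}4I$ is exactly the corresponding sum over $S$. Therefore
$$\frac\epsilon4\sum_iL_i\preceq\sum_i(\omega_i-1)A_i+\epsilon\sum_i\omega_iM_i .$$
Every $L_i$ satisfies $\pm A_i\preceq L_i$, and (8) follows. ∎

## Appendix C. Proof of Lemma 5.1

After changing the bases $U$ and $W$, we may assume that $Y$ and $Z$ are identity matrices. Let $\mathcal C$ be the set of symmetric pairs $(Y',Z')$ such that $Y'\succeq U^\top QU$ and $Z'\succeq W^\top Q^{-1}W$ for some block-diagonal $Q\succ0$. This set is convex, because matrix inversion is operator convex.

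Put $c=2\sqrt d\,\Lambda$ and suppose that $(cI,cI)\notin\mathcal C$. By separation there is a non-zero symmetric pair $(\Gamma,\Theta)$ with
$$\operatorname{Tr}(\Gamma Y')+\operatorname{Tr}(\Theta Z')\ge c\,(\operatorname{Tr}\Gamma+\operatorname{Tr}\Theta)\qquad\text{on }\mathcal C. \tag{12}$$
Since $\mathcal C$ is upward closed, $\Gamma,\Theta\succeq0$.

For $t>0$ put $a=U_i\Gamma U_i^\top+tI$ and $b=W_i\Theta W_i^\top+tI$, and choose
$$Q_i=a^{-1/2}(a^{1/2}ba^{1/2})^{1/2}a^{-1/2}.$$
Then $\operatorname{Tr}(Q_ia)=\operatorname{Tr}(Q_i^{-1}b)=\|a^{1/2}b^{1/2}\|_*$. As $t\to0$ this tends to $\|X_i\|_*$, where $X_i=\Gamma^{1/2}C_i\Theta^{1/2}$. Hence (12) implies
$$2\sum_i\|X_i\|_*\ge c\,(\operatorname{Tr}\Gamma+\operatorname{Tr}\Theta). \tag{13}$$

Let $\xi,\xi'$ be independent standard Gaussian vectors. Jensen's inequality, applied in the singular basis of $X_i$, gives
$$\mathbb E|\xi^\top X_i\xi'|=\sqrt{2/\pi}\;\mathbb E\|X_i\xi'\|\ge\tfrac2\pi\|X_i\|_F .$$
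Also $\|X_i\|_*\le\sqrt d\,\|X_i\|_F$, since $X_i$ has rank at most $d$. The hypothesis, with $x=\Gamma^{1/2}\xi$ and $y=\Theta^{1/2}\xi'$, now yields
$$2\sum_i\|X_i\|_*\le\pi\sqrt d\,\Lambda\,(\operatorname{Tr}\Gamma\operatorname{Tr}\Theta)^{1/2}\le\tfrac\pi2\sqrt d\,\Lambda\,(\operatorname{Tr}\Gamma+\operatorname{Tr}\Theta).$$
This contradicts (13). ∎

## Appendix D. Proof of Theorem 5.2

The pool has $m=O(sr\log k)$ blocks. Theorem 4.6 therefore bounds the expected number of reads by $O(k\log k)$, and all online computations involve only the pool. Furthermore, $\mathbb E\omega_i=\mathbb E\omega_i^0\le3$.

Let $h=Ux$ and $\tau=Wy$. Apply (8) to $z=(x,y)$ and to $z=(x,-y)$, and use $\langle\tau,h\rangle_{\omega^0}=\langle\tau,h\rangle$. This gives
$$\frac\epsilon2\sum_i\omega_i^0|\tau_i^\top h_i|+2\,|\langle\tau,h\rangle_\omega-\langle\tau,h\rangle|\le\epsilon\bigl(\|h\|_{P,\omega}^2+\|\tau\|^2_{P^{-1},\omega}\bigr).$$
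The left side is unchanged when $(h,\tau)$ is replaced by $(th,\tau/t)$. We may thus replace the right side by $2\epsilon\|h\|_{P,\omega}\|\tau\|_{P^{-1},\omega}$. It follows that $\omega$ is $\frac12$-balanced and, by Lemma 4.5, that
$$\sum_{i=1}^N|\tau_i^\top h_i|\le16\,\|h\|_{P,\omega}\|\tau\|_{P^{-1},\omega}. \tag{14}$$
Parts (a) and (b) follow from (6) and (7) with $\epsilon=\frac12$ and $\alpha=3$.

For (c), put $Y=\sum_i\omega_iU_i^\top P_iU_i$ and $Z=\sum_i\omega_iW_i^\top P_i^{-1}W_i$. These matrices depend only on blocks that were read, and they are positive definite because $\omega>0$ on $S_0$. By (14), Lemma 5.1 applies with $\Lambda=16$ and provides $Q$. With $h$, $w$ and $\rho$ now as in Lemma 4.2, inequality (5) gives
$$\|h\|_Q^2+\|w\|_{Q^{-1}}^2\le64\sqrt d\,\rho^2 .$$

By the definition of $\tilde g$,
$$(P+Q)(\tilde g-g_\Phi)=Qh+w+(\sigma_\Phi-Pg_\Phi).$$
The matrix $(P+Q)P^{-1}(P+Q)=4Q+(P-Q)P^{-1}(P-Q)$ dominates both $4Q$ and $P$. For every $v$ we therefore have
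$$\|(P+Q)^{-1}v\|_P\le\min\{\tfrac12\|v\|_{Q^{-1}},\ \|v\|_{P^{-1}}\}.$$
Consequently,
$$\|\tilde g-g_\Phi\|_P^2\le\Bigl(\tfrac12\|h\|_Q+\tfrac12\|w\|_{Q^{-1}}+\mathcal E(P)\Bigr)^2\le64\sqrt d\,\rho^2+2\,\mathcal E(P)^2 .$$
Taking expectations and using (7) proves (c). ∎

## Appendix E. Proof of Theorem 6.1

**The problem.** Divide $(0,s)\times(0,r)$ into unit squares, and cut each square into two triangles. Ground the left side, and insulate the top and the bottom. Tie the nodes of the right side into one electrode that receives a unit current, so that $f^\top u$ is the electrode potential.

Let $\mathcal G$ consist of the gradients of the finite element functions of $x$ alone. Let $\mathcal F$ consist of the horizontal fields that are constant on each row of squares. These spaces have dimensions $s$ and $r$.

Fix a row $a$, a column $b$, a value $z\in\{1,2\}$ and $0<\lambda\le1/k$. Let the coefficient equal $z$ on the square $(a,b)$, $1/\lambda$ on the rest of row $a$, and $\lambda$ elsewhere.

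Let $\sigma\in\mathcal F$ be the unit horizontal field on row $a$, so that $D^\top\sigma=f$. Let $g\in\mathcal G$ be the horizontal field of size $1/z$ on column $b$. Summing over the squares gives
$$\|\sigma-Pg\|_{P^{-1}}^2=(s-1)\lambda+(r-1)\lambda/z^2\le k\lambda,\qquad\|\sigma\|_{P^{-1}}^2\le2,\qquad\langle\sigma,g\rangle=1/z .$$
By (2), both $\mathcal E(P)$ and $\|g-g_\Phi\|_P$ are at most $\sqrt{k\lambda}$. Property (a) with $\tau=\sigma$ thus implies
$$\mathbb E|f^\top\hat u-1/z|\le\theta,\qquad\theta=(C+1)\sqrt{2k\lambda}.$$

With the same random choices, the runs for $z=1$ and $z=2$ coincide unless a block of the square $(a,b)$ is read. When they coincide, their two errors sum to at least $\frac12$. Hence this square is read with probability at least $1-4\theta$.

**Oblivious samplers.** The probability of reading a square does not depend on the coefficient. Summing over all squares gives at least $sr(1-4\theta)$ reads in expectation. Letting $\lambda\to0$ proves the first claim. The choice $\lambda=1/(128k(C+1)^2)$ gives $\theta=\frac18$, and hence $sr/2$ reads at the stated contrast $\lambda^{-2}$.

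**Adaptive samplers.** Keep this value of $\lambda$, take $z=1$, and draw $(a,b)$ uniformly. Let $t^*$ be the time at which the square $(a,b)$ is first read, so that $\mathbb P(t^*<\infty)\ge\frac12$.

Until row $a$ is touched, the run agrees with the run on the constant coefficient $\lambda$. Hence $\mathbb P(t^*\le t)\le t/r$. Until the square $(a,b)$ is touched, the run agrees with the one in which all of row $a$ equals $1/\lambda$, and that run does not depend on $b$. Hence $\mathbb P(t^*\le t)\le t/s$.

With $t=\max\{s,r\}/4$ we obtain $\mathbb P(t<t^*<\infty)\ge\frac14$. For some $(a,b)$, the expected number of reads is therefore at least $t/4\ge k/32$. ∎
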